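# Diffusion Factor Models with Fewer Observations than Assets: Dimension-Free Generation and the Memorization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models of asset returns are often trained on $n$ observations of $d\gg n$ assets. The return distribution cannot then be estimated in total variation, even when it has only $k$ factors. We show that it can still be sampled, and we determine how much of the training data a sampler must memorize. For strong factors with an unknown smooth law, unknown loadings and unknown heterogeneous noise, we construct a diffusion factor model with coupled draws whose $m$ scenarios are jointly within total variation $O(k^2\sqrt{m/n})$ of $m$ real returns, however large $d$ is. The least possible memorization, measured by mutual information with the training sample, has a phase transition in the factor strength $\lambda$. For Gaussian factors it is of order $mdk/n$ when $\rho=\lambda^2n/d$ is large, and our generator attains this order. When $\rho$ is small, every accurate generator memorizes order $md$ nats, which is the cost of replaying $m$ observations up to a logarithm. In the one-factor benchmark the transition occurs exactly at $\rho=1$, and above it the least memorization for one scenario is $(1+o(1))\frac{\rho}{\rho-1}\cdot\frac{d}{2n}$.

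## 1 Introduction

Scenario generators for large markets must be trained on short histories, because return distributions change over time. Chen, Xu, Xu, and Zhang (2025) introduced the diffusion factor model for this setting. Its score network passes $d$ returns through a $k$-dimensional bottleneck and handles the idiosyncratic noise with a diagonal skip connection. Their simulations use 2048 assets and as few as 512 observations, and the reported gains occur when $n\le d$.

Their theory does not reach this regime. Its total variation bound, of order $d^{5/4}n^{-1/(2(k+5))}$, is informative only when $n\gg d^{5(k+5)/2}$. A better estimation rate cannot close the gap, since the $d$ unknown noise variances alone require order $d$ observations.

This leaves open the question that motivates the model: *with fewer observations than assets, can one generate realistic returns without copying the history?* The error of a fitted model need not be visible in its output. If that error has the same form as idiosyncratic noise, it can supply part of the noise that a scenario needs. We determine when this is possible and what it costs.

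### 1.1 Our Work and Contributions

We judge a generator by two quantities. Its *error* is the total variation distance between the law of its $m$ outputs and that of $m$ real returns. Its *memorization* is the mutual information between its outputs and the training sample. Write $\lambda$ for the factor strength and $\rho=\lambda^2n/d$.

First, we fit a score function of the form proposed by Chen et al. (2025) in $O(n^2d)$ operations and couple the draws from it. The error is $O(k^2\sqrt{m/n})$, with no dependence on $d$ (Theorem 1). This holds for general smooth factors when $\lambda\ge\sqrt d$, and for Gaussian factors as soon as $\rho$ exceeds a constant.

Second, we prove lower bounds for all generators, with no restriction on architecture or computation (Theorem 2). Accurate generation requires memorization of order $mdk/n$, which our construction attains. When $\rho$ is below a constant, it requires order $md$. The cost per generated number therefore jumps from order $k/n$ to at least a constant.

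Third, we find the exact threshold and the exact constant in the one-factor benchmark (Theorem 3). The threshold is $\rho=1$, the Baik–Ben Arous–Péché (BBP) point. This lies far below the strength $\lambda\gg d/n$ at which principal components recover the loadings. A generator can be accurate, with optimal memorization, while its estimated factor direction is asymptotically orthogonal to the true one.

### 1.2 Related Literature

**Diffusion Models and Their Statistical Theory.** Chen, Huang, Zhao, and Wang (2023), Oko, Akiyama, and Suzuki (2023), Chen et al. (2025), and Wu and Cai (2026) bound the distance between a fitted distribution and the truth. With full-rank noise, total variation guarantees of this type cannot hold for $n\ll d$. Cetingoz and Lehalle (2025) discuss the limits that a short history places on synthetic financial data.

**Sampling without Learning.** Our error criterion comes from sample amplification (Axelrod et al. 2020, 2024) and private sampling (Raskhodnikova et al. 2021). One private Gaussian draw takes about $\sqrt d$ observations if the covariance is known, and about $d$ if it is not (Ghazi et al. 2023; Iverson, Kamath, and Mouzakis 2025). Cheu and Nayak (2024) and Zare Moayedi, Yassaee, and Ebrahimi (2026) study multiple draws. Axelrod et al. (2024) also treat a noiseless low-rank model.

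We borrow two devices. Ghazi et al. add to a sample mean only the variance it lacks. Resampling directions while keeping a sufficient statistic is classical (Langsrud 2005; Axelrod et al. 2024). Here both must be carried out with latent regressors and unknown noise variances.

**Memorization.** Our measure is the excess memorization of Brown et al. (2021) and Feldman, Kornowski, and Lyu (2025). The latter prove a $d/n$ law for classification with an unknown Gaussian mean. This is the closest antecedent of our $mdk/n$ bound, and that law has no threshold in the signal strength. Biroli et al. (2024) and Hunt, Kamb, and Ganguli (2026) locate memorization transitions for particular diffusion models. Maillard and Goldt (2026) study a solvable generative model with spiked data and find that their overlap measure of memorization does not depend on the spike to leading order. We show that the spike becomes decisive once accuracy in total variation is required.

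**Weak Factors.** The spectral transition is due to Baik, Ben Arous, and Péché (2005); Onatski (2012) develops it for factor models. Our fitting step uses diagonal deletion (see Zhang, Cai, and Wu 2022) and factor proxies built from diversified portfolios (Fan and Liao 2022).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The Hellinger distance satisfies $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Thus $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$, and $H^2$ is subadditive over products. Divergences between random variables refer to their laws. The letter $g$ denotes a standard Gaussian vector, and $\varphi(t)=t-1-\log t$. Positive constants $c,C$ depend only on the constant $K$ below and may change between lines.

## 2 Problem Set-up for Small-Data Generation

### 2.1 Asset Returns and Factor Strength

A return vector is $x=\beta f+\varepsilon\in\mathbb R^d$. The factor $f\in\mathbb R^k$ is latent, and $\beta$ has rows $\beta_1,\dots,\beta_d$. Fix a constant $K\ge600$ and a strength $1\le\lambda\le d/k$.

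**Assumption 1 (Factor model).**

1. The noise $\varepsilon\sim\mathcal N(0,D)$ is independent of $f$, where $D=\operatorname{diag}(\sigma_j^2)$ and $K^{-1}\le\sigma_j^2\le K$.
2. The loadings satisfy $\lambda I\preceq\beta^\top\beta\preceq K\lambda I$ and $\sum_j\|\beta_j\|^4\le Kk^2\lambda^2/d$.

**Assumption 2 (Factor distribution).** We have $\mathbb Eff^\top=I$ and $\mathbb E\exp(\langle a,f\rangle^2/K)\le2$ for all unit vectors $a$. The factor has a positive $C^2$ density $p$ with $\|\nabla^2\log p\|\le K$.

The fourth-power condition says that the loadings are spread over the assets. Pervasive factors, which explain a fixed share of the total variance, have $\lambda\asymp d/k$. Assumption 2 is our counterpart of the sub-Gaussian and Lipschitz-score conditions of Chen et al. (2025). The factors need not be centered.

Let $\mathcal P$ be the class of return laws satisfying both assumptions, and let $\mathcal P_G$ be the subclass with $f\sim\mathcal N(0,I)$. Put

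$$\rho=\frac{\lambda^2n}{d},\qquad \gamma=\Big(\frac1\lambda+\frac1\rho\Big)^{-1}.$$

The number $\gamma$ will be the signal-to-noise ratio of the estimated factor returns.

### 2.2 Generation Error and Memorization

The training matrix $X\in\mathbb R^{n\times d}$ has independent rows $x_i\sim P$. A *generator* is any randomized map from $X$ to a matrix $Y\in\mathbb R^{m\times d}$ of scenarios. Define

$$\mathrm{Err}(P)=\mathrm{TV}\big(\mathrm{Law}(Y),P^{\otimes m}\big),\qquad \mathrm{Mem}(P)=I(X;Y),\qquad \mathrm{Mem}_1(P)=\sum_{i=1}^nI(x_i;Y).$$

The law of $Y$ includes the randomness of the training sample. A small error means that an examiner who knows $P$, but does not see $X$, cannot distinguish the scenarios from real data. Any portfolio or risk report computed from them then has nearly the law it would have on real data.

Replaying $m$ training rows gives zero error, so the second criterion is essential. Since $P$ is fixed in its definition, $\mathrm{Mem}$ does not charge for knowledge of $P$. It counts only information about the particular sample. Independence of the rows gives $\mathrm{Mem}_1\le\mathrm{Mem}$.

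## 3 Generator Design under the Factor Model

### 3.1 Fitting the Score Function

Let $N=\lfloor n/5\rfloor$ and $\nu=N-k$. The algorithm uses $k$, a smoothing level $h\in(0,1]$, and a large constant $C_1$ depending on $K$. It does not use $\lambda$. If any check below fails, the generator returns $Y=0$.

**Algorithm 1 (Fitting).** Permute the observations at random and form disjoint blocks $X_1,\dots,X_5$ of $N$ rows each.

1. *Encoder.* Let $W_0\in\mathbb R^{d\times k}$ hold the top $k$ right singular vectors of $X_1$. Obtain $W$ by setting to zero every row whose squared norm exceeds $C_1k^3/n$. Check that $W^\top W\succeq I/2$.
2. *Decoder.* Let $\Delta$ be the diagonal part of $X_2^\top X_2/N$. Put $Z=X_3W$, $\hat\Sigma=Z^\top Z/N$ and $\hat S=\hat\Sigma-W^\top\Delta W$. Check that $\hat S\succeq\hat\Sigma/2\succ0$. Set
$$A=Z\hat S^{-1/2}/N,\qquad \hat\beta=X_3^\top A-\Delta W\hat S^{-1/2}.$$
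3. *Noise variances.* Regress column $j$ of $X_4$ on $X_4W$ by least squares. Let $\hat\sigma_j^2$ be the residual sum of squares divided by $\nu$, and let $\hat D=\operatorname{diag}(\hat\sigma_j^2)$.
4. *Codes.* Map each row $x$ of $X_5$ to $\hat\Sigma^{-1/2}W^\top x$, obtaining $c_1,\dots,c_N$. Check that $\max_i\|c_i\|^2\le n$.

Let $\hat p=N^{-1}\sum_i\mathcal N(\sqrt{1-h}\,c_i,hI)$. This is the empirical law of the codes, run through the forward diffusion to noise level $h$. Let $\hat P$ be the law of $\hat\beta\hat f+\hat D^{1/2}g$, with $\hat f\sim\hat p$ independent of $g$.

Put $\alpha_t=e^{-t/2}$ and $\hat\Lambda_t=(1-\alpha_t^2)I+\alpha_t^2\hat D$. By the score decomposition of Chen et al. (2025), the score of $\hat P$ at diffusion time $t$ is

$$\hat s(x,t)=\alpha_t\hat\Lambda_t^{-1}\hat\beta\,\hat\xi\big(\hat\beta^\top\hat\Lambda_t^{-1}x,t\big)-\hat\Lambda_t^{-1}x.$$

Here $\hat\xi(z,t)$ is the mean of the density proportional to $\hat p(f)\exp(\alpha_tz^\top f-\frac12\alpha_t^2f^\top\hat\beta^\top\hat\Lambda_t^{-1}\hat\beta f)$. This is their encoder–decoder form with a skip connection. Our bottleneck is a softmax over the codes, and the weights are set in closed form.

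The exact reverse diffusion with score $\hat s$ draws from $\hat P$. We call $m$ independent such draws the *independent sampler*.

### 3.2 Coupling the Draws

Independent draws share the errors in $\hat\beta$ and $\hat D$, and a large batch reveals them. The next sampler compensates for both.

**Algorithm 2 (Coupled sampler).**

1. Choose distinct indices $i_1,\dots,i_m$ at random. Let $\hat F$ have rows $\hat f_l=\sqrt{1-h}\,c_{i_l}+\sqrt h\,g_l$.
2. Put $\Omega=\hat FA^\top A\hat F^\top$ and check that $\Omega\preceq I/2$.
3. Independently for each asset $j$, let $\vartheta_j$ be the first $m$ coordinates of a uniform point on the sphere of radius $\sqrt\nu$ in $\mathbb R^\nu$. Let $\Xi$ have columns $\hat\sigma_j\vartheta_j$.
4. Return
$$Y=\hat F\hat\beta^\top+(I-\Omega)^{1/2}\,\Xi.$$

The error in $\hat\beta$ adds noise with covariance about $\sigma_j^2\Omega$ to column $j$, so Step 4 adds only the missing part. The fluctuation of $\hat\sigma_j$ already supplies the random length of a Gaussian vector, so Step 3 draws only a direction.

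## 4 Theory of Generation

**Theorem 1.** *There is a constant $C_0$, depending only on $K$, with the following property. Suppose that $C_0k^4m\le n\le d$ and $\rho\ge C_0$. Then for every $P\in\mathcal P$ and $h\in(0,1]$, the coupled sampler satisfies*

$$\mathrm{Err}(P)\le Ck^2\sqrt{\frac mn}+Ck\sqrt m\,\Big(h+\frac1\gamma\Big),\tag{1}$$

$$\mathrm{Mem}(P)\le C\,\frac{mdk}{n}+\frac{mk}2\log\frac1h.\tag{2}$$

*For $P\in\mathcal P_G$, the second term of (1) can be omitted. The independent sampler satisfies the same statements with $Cmk\sqrt d/n$ added to (1).*

**Discussion on Dimension Dependence.** If $\lambda\ge\sqrt d$, then $1/\gamma\le2/\sqrt n$. The choice $h=n^{-1/2}$ gives

$$\mathrm{Err}\le Ck^2\sqrt{m/n},\qquad \mathrm{Mem}\le Cmk\,(d/n+\log n).$$

For Gaussian factors, $h=1$ gives the same error and removes the logarithm, for every $\rho\ge C_0$. There is no upper limit on $d$. The dependence on $k$ is polynomial because the factor density never has to be estimated accurately.

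**Discussion on the Sampler.** For fixed $k$ and $\lambda\ge\sqrt d$, an ordinary reverse-diffusion draw from $\hat P$ is accurate once $n\gg\sqrt d$. The coupled sampler is accurate for any $m=o(n)$. Some dependence between draws is necessary to reach that range.

**Proposition 1.** *Let $C_0\le n\le d$ and $k\le d/4$. Suppose a generator fits an arbitrary, possibly randomized, distribution and returns $m$ independent draws from it. If its error is at most $1/10$ throughout $\mathcal P_G$, then $m\le C\sqrt n$.*

**Proof Sketch.** The full proofs are in Appendix A. Put $G=W^\top\beta$. Call $W$ *good* if it passes its check and $c\gamma I\preceq GG^\top\preceq C\gamma I$. Two lemmas hold under the conditions of Theorem 1.

**Lemma 1.** *The encoder is good with probability at least $1-Ce^{-cn}$.*

**Lemma 2.** *Conditionally on a good $W$,*

$$\mathrm{TV}\big(\Xi,\mathcal N(0,D)^{\otimes m}\big)\le Ck^2\sqrt{m/n},\qquad \mathbb E\sum_j\varphi(\hat\sigma_j^2/\sigma_j^2)\le Cdk/n.$$

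*For any $W$ that passes its check, the last expectation is at most $Cd$.*

The regression weights $A$ depend on the noise in $X_3$ through only $k$ directions. The noise in the other $d-k$ directions passes through $A$ as an exact Gaussian, and Algorithm 2 completes it to the correct covariance. The remaining error in the loadings has squared norm $O(k^4/n)$, although their full squared error can be of order $dk/n$. The first quantity controls (1), and the second controls (2).

## 5 Theory of Memorization

### 5.1 Main Results

**Theorem 2.** *For a sufficiently large constant $C_0$, let $C_0\le\lambda\le d/k$ and $k\le n$. Consider any generator whose error is at most $1/10$ throughout $\mathcal P_G$.*

1. *We have $\sup_{P\in\mathcal P_G}\mathrm{Mem}_1(P)\ge c\,mdk/n$.*
2. *If also $\rho\le1/C_0$ and $m\le n$, then $\sup_{P\in\mathcal P_G}\mathrm{Mem}_1(P)\ge c\,md$.*

Let $\mathsf M^*$ be the infimum of $\sup_{\mathcal P_G}\mathrm{Mem}$ over these generators.

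**Corollary 1 (Phase transition).** *For $C_0$ large, let $C_0\le\lambda\le d/k$ and $C_0k^4m\le n\le d$. Then*

$$\mathsf M^*\asymp\frac{mdk}n\quad\text{if }\rho\ge C_0,\qquad\qquad c\,md\le\mathsf M^*\le C\,md\log d\quad\text{if }\rho\le1/C_0.$$

*The order $mdk/n$ is also optimal over the nonparametric class $\mathcal P$ when $\lambda\ge\sqrt d$ and $n\log n\le d$.*

The upper bound $md\log d$ comes from replaying $m$ observations with slight noise. Below the threshold, no method improves on this by more than a logarithmic factor.

**Discussion on Individual Observations.** Our generators treat the observations symmetrically, so $I(x_i;Y)\le\mathrm{Mem}/n$. Take a fixed number of Gaussian factors above the threshold. One can then produce $m$ scenarios with vanishing error and vanishing information about each observation if and only if $m=o(n^2/d)$. In particular, a single such scenario requires $n\gg\sqrt d$, while learning the distribution requires $n\gg d$.

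### 5.2 The Exact Threshold

Consider $m=k=1$ and the laws $P_v=\mathcal N(0,I+\lambda vv^\top)$, with $\lambda$ known and $v$ an unknown unit vector. Call a sequence of generators *consistent* if $\sup_v\mathrm{Err}(P_v)\to0$.

**Theorem 3.** *Let $n\to\infty$, $d/n\to\infty$ and $\lambda^2n/d\to\rho_*\in(0,\infty)$.*

1. *If $\rho_*<1$, every consistent sequence satisfies $\liminf\, d^{-1}\sup_v\mathrm{Mem}(P_v)>0$.*
2. *If $\rho_*>1$, every consistent sequence satisfies*
$$\liminf\ \frac nd\,\sup_v\mathrm{Mem}(P_v)\ \ge\ \frac{\rho_*}{2(\rho_*-1)},$$
*and a consistent sequence that uses only the top singular vector of $X$ attains this value as a limit.*

**Discussion on Subspace Recovery.** For $\rho_*>1$, the top right singular vector $\hat v_1$ has $\langle\hat v_1,v\rangle^2\sim(\rho_*-1)/\lambda\to0$. The optimal generator inflates this nearly orthogonal direction until its component along $v$ has the correct variance. The rest of $\hat v_1$ points in a uniformly random direction and passes for idiosyncratic noise. Memorization is the price of the inflation.

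**Proof Sketch.** The full proofs are in Appendix B. Theorem 2(1) integrates by parts over rotations of the loadings. It follows the pattern of fingerprinting and score attacks (Dwork et al. 2015; Cai, Wang, and Zhang 2023), with cutoffs that permit a constant total variation error.

The threshold comes from the posterior law of the factor direction. Below the BBP point, its second moment is $O(\lambda/d)$ along each direction in the span of the data and $O(1/d)$ outside that span. A realistic scenario has squared length about $d$ and squared factor exposure about $\lambda$. A constant fraction of its squared length must therefore lie in the span of the training observations, which consists almost entirely of their idiosyncratic noise.

## 6 Conclusion and Future Work

Factor structure permits accurate generation with far fewer observations than assets. Whether this can be done without copying is decided by $\lambda^2n/d$. The results concern the law of the scenarios. They do not imply that synthetic data contain information absent from the history, and small mutual information is weaker than differential privacy.

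We do not claim that the factor $k^2$ in (1) is optimal, and the exact constant is proved only for one factor and one scenario. It also remains open to treat heavy-tailed idiosyncratic noise, and to decide whether gradient-based score matching finds a generator with the same guarantees.

## A Omitted Proofs in Section 4

We choose $C_1$ large and then $C_0$ large. We use three standard facts; the first two are in Vershynin (2012, Corollary 5.35 and Theorem 5.39).

- **(F1)** For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$.
- **(F2)** Take $N\ge Ck$ i.i.d. vectors in $\mathbb R^k$ with second-moment matrix $I$ and bounded sub-Gaussian norm. Their sample second-moment matrix lies between $I/2$ and $2I$ with probability at least $1-2e^{-cN}$.
- **(F3)** For $B\succ0$ and $B'\succeq0$, $\|B^{1/2}-B'^{1/2}\|_F\le\|B-B'\|_F/\lambda_{\min}(B)^{1/2}$.

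The hypotheses of Theorem 1 give $\lambda\ge\sqrt\rho\ge\sqrt{C_0}$, and hence

$$\gamma\ge\frac{\sqrt\rho}2,\qquad \frac\lambda\gamma=1+\frac d{\lambda n}\le\frac{2d}n,\qquad \frac{\lambda^2}{d\gamma}=\frac\lambda d+\frac1n\le\frac2k,\qquad \frac{\lambda^2}{d\gamma^2}\le\frac4n.\tag{A.1}$$

We have $\|W\|\le1$. The rows $w_j$ of $W$ satisfy $\sum_j\|w_j\|^2\le k$ and $\max_j\|w_j\|^2\le C_1k^3/n$.

**Splitting the Noise.** Condition on a $W$ that passes its check. Put $\bar\beta=D^{-1/2}\beta$, and let $\Pi$ be the orthogonal projection onto the column space of $D^{1/2}W$. Write a later block as $X_b=F\beta^\top+ED^{1/2}$, with $E$ standard Gaussian. Then $X_bW$ is a function of $(F,E\Pi)$. With $E'$ an independent copy of $E$, define

$$\tilde E=E(I-\Pi)+E'\Pi.\tag{A.2}$$

This matrix is standard Gaussian and independent of $(F,E\Pi)$.

### A.1 Proof of Theorem 1

**Step 1: The decoder.** Let $F,E,\tilde E$ refer to block 3. Put $S=GG^\top$ and $\Sigma=S+W^\top DW$. Write $G=S^{1/2}O$, with $O$ orthogonal and chosen measurably.

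Let $\mathcal R$ be the event that $W$ is good, $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, and $\|F\|^2\le2N$. For good $W$, the rows of $Z$ have sub-Gaussian norm at most $C\sqrt\gamma$ and second-moment matrix $\Sigma\succeq c\gamma I$. Lemma 1 and (F2) therefore give $\mathbb P(\mathcal R^c)\le Ce^{-cn}$.

Let $\mathcal R_+$ be the part of $\mathcal R$ on which the decoder check passes. Whenever that check passes, $A^\top A\preceq(2/N)I$ and

$$D^{-1/2}\hat\beta=\bar\beta L^\top+\tilde E^\top A+R\hat S^{-1/2},\tag{A.3}$$

where $L=A^\top F$ and

$$R=\big[\Pi(E-E')^\top Z/N-D^{1/2}W\big]-D^{-1/2}(\Delta-D)W.$$

Define

$$\delta=\gamma^{-1}\big(\|\hat\Sigma-\Sigma\|_F+\|(\Delta-D)W\|_F\big)+\gamma^{-1/2}\|Z^\top F/N-G\|_F.$$

Condition on a good $W$. The matrix $\hat\Sigma-\Sigma$ is a centered average of $N$ independent terms, so its mean squared Frobenius norm is at most $Ck^2\gamma^2/n$. The same argument gives $Ck^2\gamma/n$ for $Z^\top F/N-G$ and for the bracket in $R$. Since $\mathbb E\Delta_{jj}=\sigma_j^2+\|\beta_j\|^2$, Assumption 1 and (A.1) give

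$$\mathbb E\|(\Delta-D)W\|_F^2\le C\sum_j\|w_j\|^2\Big(\frac1n+\|\beta_j\|^4\Big)\le C\Big(\frac kn+\frac{k^5\lambda^2}{nd}\Big)\le\frac{Ck^4\gamma}n.$$

Consequently

$$\mathbb E\delta^2\le C\,\frac{k^2+k^4/\gamma}n,\qquad \mathbb E\|R\|_F^2\le\frac{Ck^4\gamma}n.\tag{A.4}$$

On $\mathcal R_+$ we have $\hat S\succeq c\gamma I$, $\|L\|\le2$ and $\|\hat S-S\|_F\le\gamma\delta$. Apply (F3) to the identities

$$S^{1/2}(L-O)=(S^{1/2}-\hat S^{1/2})L+(Z^\top F/N-G),\qquad \hat\Sigma^{-1/2}G-O=\hat\Sigma^{-1/2}(S^{1/2}-\hat\Sigma^{1/2})O.$$

This yields

$$\|L-O\|_F\le C\delta,\qquad \|\hat\Sigma^{-1/2}G-O\|_F\le C(\delta+\sqrt k/\gamma).\tag{A.5}$$

Combining (A.1) with (A.3)–(A.5), and using $\lambda k\le d$ and $k^4\le n$, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal R_+}\|\hat\beta-\beta O^\top\|_F^2\big]\le C\,\frac{\lambda k^2+k^4\lambda/\gamma+dk+k^4}n\le\frac{Cdk}n.\tag{A.6}$$

For either sampler, the rows of $\hat F$ satisfy, on $\mathcal R$,

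$$\Sigma_f:=\mathbb E[\hat f_l\hat f_l^\top\mid X_1,X_2,X_3]=(1-h)\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}+hI\preceq2I.\tag{A.7}$$

In particular, $\mathbb E[\mathbf 1_{\mathcal R_+}\operatorname{tr}\Omega]\le Cmk/n$.

**Step 2: The checks.** On $\mathcal R$ we have $\hat\Sigma\succeq c\gamma I$ and $\|W^\top\Delta W\|\le K+\gamma\delta$. Since $\gamma$ is large, the decoder check can fail there only if $\delta\ge c$. By (A.4), this has probability at most $Ck^4/n$.

On $\mathcal R$ the codes have bounded conditional sub-Gaussian norm, so their check fails with probability at most $Ce^{-cn}$. By Markov's inequality, the check on $\Omega$ fails on $\mathcal R_+$ with probability at most $Cmk/n$.

Let $\mathcal E$ be the event that $\mathcal R$ holds and all checks pass. Then $\mathbb P(\mathcal E^c)\le Ck^2\sqrt{m/n}$.

**Step 3: Reduction to the factors.** Given $W$, the matrix $\Xi$ is independent of the other ingredients of $Y$. By Lemmas 1 and 2, we may replace it by $\mathsf ND^{1/2}$, with $\mathsf N$ an independent standard Gaussian matrix, at a total variation cost of $Ck^2\sqrt{m/n}$. On $\mathcal E$, (A.3) then gives

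$$YD^{-1/2}=\hat FL\bar\beta^\top+\big[\hat FA^\top\tilde E+(I-\Omega)^{1/2}\mathsf N\big]+\hat F\hat S^{-1/2}R^\top.$$

Conditionally on everything except $\mathsf N$, the last term shifts a Gaussian whose covariance is at least $I/2$. By (A.4) and (A.7), deleting it costs at most

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat F\hat S^{-1/2}R^\top\|_F\big]\le Ck^2\sqrt{m/n}.$$

Now condition on $(W,\Delta,F,E\Pi,X_5,\hat F)$. These variables determine $\mathcal E$, $A$ and $L$, and they are independent of $(\tilde E,\mathsf N)$. The bracket has independent centered Gaussian columns with covariance $\Omega+(I-\Omega)=I$.

Hence $Y$ is within $Ck^2\sqrt{m/n}$ of $F'\beta^\top$ plus an independent matrix with $\mathcal N(0,D)$ rows. Here $F'=\hat FL$ on $\mathcal R_+$, and $F'=0$ otherwise.

**Step 4: The factor law.** Condition on the first three blocks and assume $\mathcal R_+$. Because the indices are distinct, the rows of $F'$ are i.i.d. They have the law of $Tf+\Theta^{1/2}g$, where

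$$T=\sqrt{1-h}\,L^\top\hat\Sigma^{-1/2}G,\qquad \Theta=L^\top\big[(1-h)\hat\Sigma^{-1/2}W^\top DW\hat\Sigma^{-1/2}+hI\big]L.$$

By (A.5), $\|T-I\|_F+\operatorname{tr}\Theta\le C\delta+Ck(h+1/\gamma)$. Lemma A.2 bounds the Hellinger distance between a row and $f$ by a constant times this quantity. Tensorization and (A.4) give (1).

If $f$ is Gaussian, a row has law $\mathcal N(0,L^\top\Sigma_fL)$, and $\|L^\top\Sigma_fL-I\|_F\le C\delta$. Apply Lemma A.2 with $T=(L^\top\Sigma_fL)^{1/2}$ and $\Theta=0$. The Hellinger distance is at most $C\delta$, so the second term of (1) is absent.

**Step 5: The independent sampler.** Its indices are distinct except with probability at most $m^2/N$. Condition on the fitted model and on $\hat F$, assume that all checks of the coupled sampler pass, and let $\omega_l\in[0,1/2]$ be the eigenvalues of $\Omega$.

For a centered vector $\vartheta$ with identity covariance and any $B\succ0$, a change of variables gives

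$$\mathrm{KL}(a+B^{1/2}\vartheta\,\|\,g)=\mathrm{KL}(\vartheta\,\|\,g)+\tfrac12\|a\|^2+\tfrac12\operatorname{tr}\varphi(B).\tag{A.8}$$

Since $\varphi(1-\omega_l)\le\omega_l^2$, Lemma A.1 bounds the conditional KL divergence of the coupled output from the independent output by $Cd[(\operatorname{tr}\Omega)^2+m^2/n^2]$. Taking square roots and averaging, the added error is at most $Cmk\sqrt d/n+m^2/N+\mathbb P(\mathcal E^c)$. The claimed bound is trivial unless $m\le n/\sqrt d\le\sqrt d$, in which case $m^2/N\le Cm\sqrt d/n$.

**Step 6: Memorization.** When all checks pass, enlarge the output to $(\hat FO,Y)$. Otherwise let it be a failure symbol. This can only increase its information about the permuted data. That information is at most the expected KL divergence between the conditional law of the enlarged output and any fixed reference law.

Our reference gives mass $1/2$ to failure. Otherwise it draws a standard Gaussian $m\times k$ matrix $F^\circ$ and returns $(F^\circ,F^\circ\beta^\top+\mathsf ND^{1/2})$.

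The conditional density of $\hat FO$ is at most $(2\pi h)^{-mk/2}$. Put $\tau_j=\hat\sigma_j^2/\sigma_j^2$, and note that $\varphi(\tau_j(1-\omega_l))\le\varphi(\tau_j)+2\omega_l$. Applying (A.8) and Lemma A.1 to each column of $Y$ gives

$$\begin{aligned}\mathrm{Mem}\le{}&\log2+\frac{mk}2\log\frac1h+\frac{Cdm^2}{n^2}\\&+C\,\mathbb E\Big[\mathbf 1_{\rm pass}\Big(\frac dn\|\hat F\|_F^2+\|\hat F(\hat\beta-\beta O^\top)^\top\|_F^2+m\sum_j\varphi(\tau_j)\Big)\Big].\end{aligned}\tag{A.9}$$

Here we used $\operatorname{tr}\Omega\le2\|\hat F\|_F^2/N$. The same bound holds for the independent sampler, for which one takes $\Omega=0$ and Gaussian $\vartheta_j$.

By Lemmas 1 and 2, the last term in the expectation contributes at most $Cmdk/n$. On $\mathcal R_+$, the other two contribute at most $Cmdk/n$ by (A.6) and (A.7).

It remains to treat $\mathcal R^c$. The code check bounds the conditional mean of $\|\hat F\|_F^2$ by $2mn$. The decoder check gives $W^\top\Delta W\preceq\hat S$, so $\|\Delta W\hat S^{-1/2}\|_F^2\le\operatorname{tr}\Delta$. Therefore

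$$\|\hat\beta\|_F^2\le\big(4\|X_3\|_F^2+2\|X_2\|_F^2\big)/N.$$

The right side has $L^2$ norm at most $Cd$, and $\|\beta\|_F^2\le Kd$. By Cauchy–Schwarz, $\mathcal R^c$ contributes at most $Cmnd\,e^{-cn}\le Cmd/n$. This proves (2). ∎

### A.2 Proof of Lemma 1

Write $X_1=F\beta^\top+ED^{1/2}$. For a set $J$ of assets, a subscript $J$ denotes restriction to those assets. With probability at least $1-Ce^{-cn}$,

$$\tfrac N2I\preceq F^\top F\preceq2NI,\qquad \|ED^{1/2}\beta\|\le C\sqrt{\lambda n},$$

$$\|EDE^\top-\operatorname{tr}(D)I\|\le C\sqrt{nd},\qquad \max_{|J|\le n}\|E_J\|^2\le C\sqrt{nd}.$$

The first two bounds follow from (F2) and (F1). The third follows from Bernstein's inequality for weighted chi-squares, applied on a $1/4$-net of the unit sphere of $\mathbb R^N$. The fourth follows from (F1) and a union bound over $(ed/n)^n$ sets, since $n\log(ed/n)\le2\sqrt{nd}$.

On this event, $X_1X_1^\top-\operatorname{tr}(D)I$ differs from $F\beta^\top\beta F^\top$ by at most $C(\sqrt\lambda\,n+\sqrt{nd})\le\lambda N/20$ in operator norm. The nonzero eigenvalues of the latter matrix lie in $[\lambda N/2,2K\lambda N]$. By Weyl's inequality, the top singular values of $X_1$ satisfy $s_a^2\asymp d+\lambda n$ for $a\le k$.

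Let $\hat U$ hold the top $k$ left singular vectors. By the Davis–Kahan theorem, the principal angles between $\hat U$ and the column space of $F$ have sines at most $1/2$. So the singular values of $\hat U^\top F$ are of order $\sqrt n$. Now

$$W_0^\top\beta=\operatorname{diag}(s_a^{-1})\,\hat U^\top\big(F\beta^\top\beta+ED^{1/2}\beta\big).$$

Since $\lambda$ is large, all singular values of this matrix are of order $\lambda\sqrt n/\sqrt{d+\lambda n}=\sqrt\gamma$. The constants so far do not depend on $C_1$.

The set $J$ of deleted rows has $|J|\le n/(C_1k^2)$. By Cauchy–Schwarz and (A.1),

$$\|\beta_J\|_F^2\le\sqrt{|J|Kk^2\lambda^2/d}\le\sqrt{K\rho/C_1}\le2\gamma\sqrt{K/C_1}.$$

As $\|(W_0-W)^\top\beta\|\le\|\beta_J\|$, the singular values of $G$ remain of order $\sqrt\gamma$ when $C_1$ is large. Finally,

$$\|W_0-W\|^2\le\frac{\|(X_1)_J\|^2}{s_k^2}\le C\,\frac{n\|\beta_J\|^2+\sqrt{nd}}{\lambda n}\le C\big(C_1^{-1/2}+\rho^{-1/2}\big)\le\frac12.$$

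The check passes because $W^\top W=I-(W_0-W)^\top(W_0-W)$. ∎

### A.3 Proof of Lemma 2

Condition on a $W$ that passes its check, and use (A.2) for block 4. The numbers $\pi_j=\Pi_{jj}$ satisfy $\pi_j\le C\|w_j\|^2\le1/2$. Hence $\sum_j\pi_j=k$ and $\sum_j\pi_j^2\le Ck^4/n$.

**Step 1: The residuals.** Let $Q\in\mathbb R^{N\times\nu}$ have orthonormal columns orthogonal to $X_4W$, chosen as a measurable function of $X_4W$. Since $Q^\top X_4D^{-1/2}\Pi=0$,

$$Q^\top X_4D^{-1/2}=M+\Gamma(I-\Pi),\qquad M=Q^\top F\bar\beta^\top(I-\Pi),\qquad \Gamma=Q^\top\tilde E.$$

The matrix $\Gamma$ is standard Gaussian and independent of $M$. Let $r_j$ be column $j$ of the left side, so that $\tau_j=\hat\sigma_j^2/\sigma_j^2=\|r_j\|^2/\nu$. Let $M_j$ be column $j$ of $M$, and put $\mu_j=\|M_j\|^2/\nu$.

Given $M$, we have $r_j\sim\mathcal N(M_j,(1-\pi_j)I)$. A noncentral chi-square stochastically dominates a central one, so

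$$\mathbb E\tau_j\le1+\mathbb E\mu_j,\qquad \mathbb E\tau_j^{-1}\le1+C(\pi_j+1/n),\qquad \mathbb E\tau_j^{-2}\le C.\tag{A.10}$$

We always have $\sum_j\mathbb E\mu_j\le\mathbb E\|F\bar\beta^\top\|_F^2/\nu\le Cd$.

Suppose now that $W$ is good. From $Q^\top FG^\top=-Q^\top ED^{1/2}W$ and (F1), we get $\mathbb E\|Q^\top F\|^4\le Cn^2/\gamma^2$. Also, with $e_j$ the $j$th coordinate vector,

$$\bar\beta^\top\Pi e_j=\sigma_jG^\top(W^\top DW)^{-1}w_j$$

has norm at most $C\sqrt\gamma\,\|w_j\|$. It follows that $(\mathbb E\mu_j^2)^{1/2}\le C(\|\beta_j\|^2/\gamma+\|w_j\|^2)$. By (A.1),

$$\sum_j\mathbb E\mu_j\le Cdk/n,\qquad \sum_j\mathbb E\mu_j^2\le Ck^4/n.\tag{A.11}$$

Since $\varphi(t)\le t+t^{-1}-2$, both expectation bounds in the lemma follow from (A.10).

**Step 2: Making the columns independent.** Column $j$ of $\Xi D^{-1/2}$ is $\|r_j\|\vartheta_j/\sqrt\nu$. Replace $r_j$ by

$$r_j'=r_j+\Gamma\Pi e_j=M_j+\Gamma e_j.$$

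The added vector has law $\mathcal N(0,\pi_jI)$ and is independent of $r_j$. By (A.10),

$$\mathbb E\Big(\frac{\|r_j'\|^2}{\|r_j\|^2}-1\Big)^2=\mathbb E\,\frac{4\pi_j\|r_j\|^2+\nu(\nu+2)\pi_j^2}{\|r_j\|^4}\le C\Big(\frac{\pi_j}n+\pi_j^2\Big).$$

Condition on $(M,\Gamma)$ and apply Lemma A.1(3) to the independent vectors $\vartheta_j$. The replacement costs at most $Ck^2\sqrt{m/n}$ in total variation.

**Step 3: Removing the remaining signal.** Given $M$, the new columns are independent. Applying a uniformly random rotation to $M_j+\Gamma e_j$ shows that column $j$ has the law of $g+\sqrt{\mu_j}\,\vartheta$, with independent summands.

Let $\vartheta'$ be an independent copy of $\vartheta$. If $\mu_j^2\le1/2$, the chi-square divergence of this column from $g$ satisfies, by Lemma A.1(1),

$$1+\chi^2=\mathbb Ee^{\mu_j\langle\vartheta,\vartheta'\rangle}\le\mathbb Ee^{\mu_j^2\|\vartheta\|^2/2}\le(1-\mu_j^2)^{-m/2}.$$

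Then $H^2\le\log(1+\chi^2)\le m\mu_j^2$. If $\mu_j^2>1/2$, then $H^2\le2\le4m\mu_j^2$. Summing over $j$ and using (A.11) completes the proof. ∎

### A.4 Proof of Proposition 1

Fix loadings that are constant on $k$ disjoint groups of $\lfloor d/(2k)\rfloor$ assets, with $\beta^\top\beta=\lambda I$. They satisfy Assumption 1, and at least $d'=\lfloor d/2\rfloor$ assets have no factor exposure. On $d'$ such assets, let $\sigma_j^2\in\{1,1+c/\sqrt n\}$ and define $b(x)=(\mathbf 1\{|x_j|\le1\})_j$ and $\mu=\mathbb E_Pb$.

The KL divergence between any two of the resulting $n$-sample laws is at most a small constant times $d'$. The Varshamov–Gilbert bound and Fano's inequality then show that every estimator has

$$\|\hat\mu-\mu\|^2\ge cd/n\tag{A.12}$$

with probability at least $1/2$ under one of these laws.

Assume $m\ge2$. Let $r=\lfloor m/2\rfloor$ and $V_l=b(y_l)-\mu$, where $y_l$ are the rows of $Y$. Put

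$$T_s=\sum_{l\le r<l'\le2r}\langle V_l,V_{l'}\rangle^s,\qquad t=10r\sqrt d.$$

For real data, $\mathbb ET_1^2=\mathbb ET_2\le r^2d$. So the event $\{T_1\le t,\ T_2\le t^2\}$ has probability at least $0.98$ for real data and at least $0.88$ for generated data. With probability at least $3/4$, its conditional probability given the fitted law $\hat P$ is at least $1/2$.

Fix such a $\hat P$, and let $a_s=\mathbb E_{\hat P}T_s$. The statistic $T_s$ is the inner product of two independent sums of $r$ copies of $V^{\otimes s}$. If that vector has mean $u$ and covariance $B$, then $a_s=r^2\|u\|^2$ and $r^2\|B\|_F^2\le a_{2s}$. Thus

$$\operatorname{Var}T_s=r^2\|B\|_F^2+2r^3u^\top Bu\le a_{2s}+2a_s\sqrt{a_{2s}}.$$

Chebyshev's inequality gives $a_s\le C(t^s+\sqrt{a_{2s}})$ for $s=1,2$. Since $\|V\|^2\le d$, we have $a_4\le d^2a_2$. Therefore $a_2\le C(t^2+d^2)$, and then $a_1\le C(t+d)$.

The estimator $\hat\mu=\mathbb E_{\hat P}b$ thus has squared error at most $C(\sqrt d/r+d/r^2)$ with probability at least $3/4$. Comparison with (A.12) gives $r\le C(n/\sqrt d+\sqrt n)\le C\sqrt n$. ∎

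### A.5 Supporting Lemmas and Proofs

**Lemma A.1.** *Let $\nu\ge2m+8$ and let $\vartheta$ be as in Algorithm 2. Then $\vartheta$ is centered with identity covariance, and the following hold.*

1. *For convex $\Psi$ and $B\succeq0$, $\mathbb E\Psi(\vartheta^\top B\vartheta)\le\mathbb E\Psi(g^\top Bg)$. In particular, $\mathbb Ee^{\langle a,\vartheta\rangle}\le e^{\|a\|^2/2}$.*
2. *$\mathrm{KL}(\vartheta\,\|\,g)\le6m^2/\nu^2$.*
3. *For $a,b>0$, $H^2(a\vartheta,b\vartheta)\le8m(a^2/b^2-1)^2$.*

*Proof.* The vector $g$ has the law of $(\chi_\nu^2/\nu)^{1/2}\vartheta$, with independent factors. This gives the covariance and, by Jensen's inequality, part 1. For the exponential bound, take $\Psi(t)=\cosh\sqrt t$.

The density of $\vartheta$ is $q(x)\propto(1-\|x\|^2/\nu)_+^{(\nu-m-2)/2}$, and $\|\vartheta\|^2/\nu$ has the $\mathrm{Beta}(m/2,(\nu-m)/2)$ law. Beta integrals give

$$\mathbb E\|\nabla\log q(\vartheta)+\vartheta\|^2=\frac{2m(m+2)}{\nu(\nu-m-4)},\qquad \operatorname{Var}\langle\vartheta,\nabla\log q(\vartheta)\rangle=\frac{2m(\nu-2)}{\nu-m-4}\le4m.$$

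The first identity and the Gaussian log-Sobolev inequality give part 2. The second quantity is the Fisher information of the family $e^t\vartheta$. Hence $H(a\vartheta,b\vartheta)\le\sqrt m\,|\log(a/b)|$. This proves part 3 when $|a^2/b^2-1|\le1/2$. Otherwise use $H^2\le2$. ∎

**Lemma A.2.** *Under Assumption 2, for any matrix $T$, any $\Theta\succeq0$ and an independent $g$,*

$$H(Tf+\Theta^{1/2}g,\,f)\le C\big(\|T-I\|_F+\operatorname{tr}\Theta\big).$$

*Proof.* The left side is at most $H(Tf,f)+H(f+\Theta^{1/2}g,f)$. The score $s=\nabla\log p$ grows at most linearly, which justifies the integrations by parts below.

For the first term, we may assume $\|T-I\|_F\le1/2$. Then $T=e^B$ with $\|B\|_F\le2\|T-I\|_F$. The family $e^{tB}f$ has constant Fisher information

$$\mathbb E(\operatorname{tr}B+s^\top Bf)^2=\operatorname{tr}(B^2)-\mathbb E\big[(Bf)^\top(\nabla^2\log p)Bf\big]\le(1+K)\|B\|_F^2.$$

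Hence $H(Tf,f)\le C\|T-I\|_F$.

For the second term, let $a$ be a unit vector and $s_a=\langle a,s\rangle$. Integration by parts gives $\mathbb Es_a^2\le K$ and $\mathbb Es_a^4=-3\mathbb E[s_a^2\partial_as_a]\le3K^2$. So $\|\partial_a^2p/p\|_{L^2(p)}\le3K$. For $p_t=p*\mathcal N(0,t\Theta)$, the heat equation and Cauchy–Schwarz give

$$\int\frac{(\partial_tp_t)^2}{p_t}\le\frac14\int\frac{(\operatorname{tr}\Theta\nabla^2p)^2}{p}\le\frac94K^2(\operatorname{tr}\Theta)^2.$$

Integrating the resulting bound on $\|\partial_t\sqrt{p_t}\|_{L^2}$ over $t\in[0,1]$ proves the claim. ∎

## B Omitted Proofs in Section 5

Let $U$ be uniformly distributed over $d\times k$ matrices with orthonormal columns $u_1,\dots,u_k$. Draw the data from $P_U=\mathcal N(0,I+\lambda UU^\top)$, and put $\theta=\lambda/(1+\lambda)$. Given $(X,Y)$, the density of $U$ is proportional to $\exp(\frac\theta2\|XU\|_F^2)$.

Write $U^\perp=I-UU^\top$, $z_i=U^\top x_i$ and $\epsilon_i=U^\perp x_i$. Given $U$, the vector $\epsilon_i$ is standard Gaussian on the range of $U^\perp$ and independent of $z_i$.

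We use the Donsker–Varadhan inequality

$$\mathbb E\Phi(\xi,Y)\le I(\xi;Y)+\log\mathbb Ee^{\Phi(\xi',Y)},$$

where $\xi'$ is a copy of $\xi$ independent of $Y$. Fix $U$, and let $\Pi_Y$ be any orthogonal projection of rank at most $m$ determined by $Y$ and $U$. Taking $\Phi=\|\Pi_Y\epsilon_i\|^2/4$ and summing over $i$ gives

$$\mathbb E\|XU^\perp\Pi_Y\|_F^2\le4\,\mathrm{Mem}_1(P_U)+2mn.\tag{B.1}$$

### B.1 Proof of Theorem 2

Let $q(U)$ be the sum of the fourth powers of the row norms of $U$, and put $q_0=300k^2/d$. Then $\mathbb Eq\le3k^2/d$, so $q\le q_0$ with probability at least $0.99$. Moreover $P_U\in\mathcal P_G$ whenever $q\le2q_0$. The law of $(U,Y)$ is therefore within $0.11$ in total variation of the law it would have if $Y$ were a real sample from $P_U$.

**Part 1, Step 1: A truncated vector field.** Let $V=U^\perp Y^\top YU$ and $v_0=200\lambda mdk$. Take a smooth $\psi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$, vanishes on $[2,\infty)$, and has $|\psi'|\le2$. Define

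$$\chi=\psi(q/q_0)\ \psi(\|V\|_F^2/v_0)\ \mathbf 1\{\|Y\|_F^2\le200md\}.$$

For a real sample, $\mathbb E\|Y\|_F^2\le2md$ and $\mathbb E\|V\|_F^2=(d-k)(1+\lambda)mk$. Also $\|YU\|_F^2/(1+\lambda)$ is chi-square with $mk$ degrees of freedom. For the generated sample it follows that, with probability at least $0.8$, both $\chi=1$ and $\|YU\|_F^2\ge c\lambda mk$.

Let $\partial_V$ denote differentiation with respect to $U$ in the direction $V$, with $Y$ fixed. Direct calculation gives

$$|\partial_Vq|\le4q^{3/4}\|V\|_F,\qquad \partial_V\|V\|_F^2=2\|YV\|_F^2-2\|YUV^\top\|_F^2.$$

Therefore $|\partial_V\chi|\le Cd^{1/4}\sqrt{v_0}+Cmd\le C\sqrt\lambda\,mdk$.

**Part 1, Step 2: Integration by parts.** With the other columns fixed, $u_a$ ranges over a sphere of dimension $d-k$. Column $a$ of $V$ is the spherical gradient of $\frac12\|Yu_a\|^2$, and its divergence is $\|YU^\perp\|_F^2-(d-k)\|Yu_a\|^2$. Integrate by parts against the posterior density and sum over $a$. This gives

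$$\theta\,\mathbb E\Big[\chi\sum_i\epsilon_i^\top Vz_i\Big]=\mathbb E\Big[\chi\big((d-k)\|YU\|_F^2-k\|YU^\perp\|_F^2\big)-\partial_V\chi\Big].$$

We have $k\le d/\lambda\le d/2$. By Step 1, the right side is at least $(c\lambda-C\sqrt\lambda)mdk$. For $C_0$ large, this yields

$$\mathbb E\Big[\chi\sum_i\epsilon_i^\top Vz_i\Big]\ge c\lambda mdk.\tag{B.2}$$

**Part 1, Step 3: From correlation to information.** In (B.2) we may replace $\epsilon_i$ by $\bar\epsilon_i=\mathbb E[\epsilon_i\mid U,Y,z_i]$. The squared norm of the mean of any law is at most twice its KL divergence from the standard Gaussian. So for each fixed $U$,

$$\mathbb E\|\bar\epsilon_i\|^2\le2I(\epsilon_i;Y\mid z_i)\le2I(x_i;Y).$$

Also $\sum_i\|Vz_i\|^2\le\|V\|_F^2\|XU\|^2$, and $\mathbb E\|XU\|^2\le C\lambda n$ by (F1). Since $\chi$ vanishes unless $P_U\in\mathcal P_G$, Cauchy–Schwarz gives

$$c\lambda mdk\le(Cv_0\lambda n)^{1/2}\Big(\sup_{\mathcal P_G}\mathrm{Mem}_1\Big)^{1/2}.$$

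This is the first claim.

**Part 2.** Put $v=u_1$ and $d'=d-k+1$. Let $X'$ and $Y'$ be obtained by projecting the rows of $X$ and $Y$ onto the orthogonal complement of $u_2,\dots,u_k$. Let $\Pi_X$ and $\Pi_Y$ project onto their row spaces. Given $(u_2,\dots,u_k,X,Y)$, the vector $v$ has density proportional to $\exp(\frac\theta2\|X'v\|^2)$ on the unit sphere of that complement.

We have $X'=XU^\perp+(Xv)v^\top$. Note that $\lambda n=\rho d/\lambda$ and $\sqrt{nd}=\sqrt\rho\,d/\lambda$. By (F1), with probability at least $0.97$,

$$\|Xv\|^2\le C\lambda n,\qquad s_n(X')^2\ge d/4,\qquad \|X'\|^2\le d+C\sqrt\rho\,d/\lambda,$$

where $s_n$ is the $n$th singular value. For small $\rho$, the last bound implies $d'-n-2-\theta\|X'\|^2\ge d/(4\lambda)$. Apply Lemma B.1 to each row of $Y'$, with $\mathcal A=\{1,\dots,n\}$, and then apply Markov's inequality. Outside a further event of probability $0.01$,

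$$\|Yv\|^2\le C\Big(\frac\lambda d\|Y'\Pi_X\|_F^2+\frac1d\|Y'\|_F^2\Big).\tag{B.3}$$

Now compare with a real sample and use $\lambda m\le\lambda n\le d$. With probability at least $0.8$, we have $P_U\in\mathcal P_G$, $\|Yv\|^2\ge c\lambda m$ and $\|Y'\|^2\le Cd$.

All these events hold together with probability at least $1/2$. On their intersection, (B.3) gives $c\lambda m\le C\lambda\|\Pi_Y\Pi_X\|_F^2+Cm$. Since $\lambda$ is large, $\|\Pi_Y\Pi_X\|_F^2\ge cm$. Consequently

$$\|XU^\perp\Pi_Y\|_F\ge s_n(X')\,\|\Pi_X\Pi_Y\|_F-\|Xv\|\ge c\sqrt{md}.$$

Some $P_U\in\mathcal P_G$ therefore has $\mathbb E\|XU^\perp\Pi_Y\|_F^2\ge cmd$. Since $n\le d/\lambda^2$, inequality (B.1) gives $\mathrm{Mem}_1(P_U)\ge cmd$. ∎

### B.2 Proof of Corollary 1

The lower bounds follow from Theorem 2. Above the threshold, the upper bounds follow from Theorem 1, with $h=1$ for $\mathcal P_G$ and $h=n^{-1/2}$ for $\mathcal P$.

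For the remaining bound, return $m$ training rows plus independent $\mathcal N(0,\eta I)$ noise, with $\eta=c/d$. Let $\Sigma_x\succeq I/K$ be the covariance of a return. The KL divergence of the output from a real sample is at most $md(K\eta)^2/4$, which is at most $1/100$ for small $c$. The memorization is $\frac m2\log\det(I+\Sigma_x/\eta)\le Cmd\log d$. ∎

### B.3 Proof of Theorem 3

Let $v$ be uniform on the sphere. Limits of random quantities are in probability unless stated otherwise. Note that $\lambda\to\infty$ and $\lambda=o(\sqrt d)$.

**Step 1: The spectrum.** Let $X=\sum_as_a\hat u_a\hat v_a^\top$ be the singular value decomposition, and put $t_a=\langle\hat v_a,v\rangle$. Let $z=Xv$ and $u=z/\|z\|$. Then

$$\frac{XX^\top-dI}{\sqrt{nd}}=B_0+\frac{\|z\|^2}{\sqrt{nd}}\,uu^\top,\qquad B_0=\frac{X(I-vv^\top)X^\top-dI}{\sqrt{nd}}.$$

Here $u$ is uniform and independent of $B_0$, and $\|z\|^2/\sqrt{nd}\to\sqrt{\rho_*}$. The spectral distribution of $B_0$ tends to the semicircle law on $[-2,2]$ (Bai and Yin 1988). By (F1), its extreme eigenvalues tend to $\pm2$.

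Theorems 2.1 and 2.2 of Benaych-Georges and Nadakuditi (2011) apply to such a rank-one perturbation. If $\rho_*<1$, its top eigenvalue tends to $2$. If $\rho_*>1$, its top eigenvalue tends to $\sqrt{\rho_*}+1/\sqrt{\rho_*}$, and $\langle\hat u_1,u\rangle^2\to1-1/\rho_*$.

Let $\mathcal A=\{1,\dots,n\}$ in the first case and $\mathcal A=\{2,\dots,n\}$ in the second. By interlacing, the eigenvalues indexed by $\mathcal A$ lie in $[-2-o(1),2+o(1)]$.

Consider the measure that puts mass $\langle\hat u_a,u\rangle^2$ at the $a$th eigenvalue. By the Sherman–Morrison formula, its Stieltjes transform tends to $\mathsf s/(1+\sqrt{\rho_*}\,\mathsf s)$, where $\mathsf s$ is the Stieltjes transform of the semicircle law. Since $|\mathsf s|=1$ on $[-2,2]$ and $\rho_*\ne1$, this limit is bounded near $[-2,2]$. The limiting measure has no atom there, so $\max_{a\in\mathcal A}\langle\hat u_a,u\rangle^2\to0$.

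Now $t_a=\langle\hat u_a,z\rangle/s_a$, and $s_a^2/d\to1$ uniformly in $a$. Hence

$$\sum_at_a^2\sim\frac{\lambda n}d,\qquad \max_{a\in\mathcal A}t_a^2=o\Big(\frac{\lambda n}d\Big),\qquad \lambda t_1^2\to\rho_*-1\ \text{ if }\rho_*>1.\tag{B.4}$$

Uniformly over $a\in\mathcal A$, the quantities $\kappa_a$ of Lemma B.1 therefore satisfy

$$\kappa_a\ge(d+\lambda n)-\Big(d+2\sqrt{nd}-\frac d\lambda\Big)-o(\sqrt{nd})=\big((\sqrt{\rho_*}-1)^2-o(1)\big)\frac d\lambda.\tag{B.5}$$

**Step 2: Only the outlier can supply the factor exposure.** Suppose a consistent sequence has $\sup_v\mathrm{Mem}=o(d)$ along a subsequence, and work along it. Let $y$ be the output and $\bar y=y/\|y\|$, with $\bar y=0$ if $y=0$. Consistency gives $\|y\|^2/d\to1$, and $\langle y,v\rangle/\sqrt\lambda$ converges in law to $\mathcal N(0,1)$.

By (B.1) and $\|z\|^2=o(d)$, we have $\|X\bar y\|^2=o(d)$. Thus $\|\Pi_Xy\|^2=o(d)$, where $\Pi_X$ projects onto the row space of $X$. Lemma B.1, (B.5) and the conditional Markov inequality give

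$$\langle y,v\rangle=\sum_{a\notin\mathcal A}t_a\langle y,\hat v_a\rangle+o(\sqrt\lambda).\tag{B.6}$$

If $\rho_*<1$, the sum is empty, which contradicts the normal limit. This proves part 1.

**Step 3: The constant in the lower bound.** Let $\rho_*>1$ and put

$$b^2=\frac{\lambda^2}{\rho_*-1}\sim\frac{\rho_*}{\rho_*-1}\cdot\frac dn.$$

It suffices to consider subsequences on which $\sup_v\mathrm{Mem}=O(d/n)$. There (B.4) and (B.6) show that $\langle y,\hat v_1\rangle^2/b^2$ converges in law to $\chi_1^2$.

Let $\omega$ be the unit vector along $\hat v_1-t_1v$, and put $T=(d-1)\langle\bar y,\omega\rangle^2$. Since $t_1\to0$ and $t_1\langle y,v\rangle$ is bounded in probability, $T/b^2$ also converges in law to $\chi_1^2$. By Fatou's lemma, $\liminf\mathbb ET/b^2\ge1$.

For fixed $v$, the line spanned by $\omega$ is a function of $X$ and is uniform in $v^\perp$. The Donsker–Varadhan inequality and Lemma A.1(1) give, for $0<\eta<1/2$,

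$$\eta\,\mathbb ET\le\sup_v\mathrm{Mem}(P_v)-\tfrac12\log(1-2\eta).$$

Divide by $b^2\to\infty$ and then let $\eta\uparrow1/2$. This proves the lower bound in part 2.

**Step 4: The optimal generator.** Draw independent $g\sim\mathcal N(0,I_d)$, $\zeta\sim\mathcal N(0,1)$ and $r^2\sim\chi_d^2$. Return

$$y=r\,\frac{y_0}{\|y_0\|},\qquad y_0=g+b\,\zeta\,\hat v_1.$$

By data processing,

$$\mathrm{Mem}\le\mathbb E\,\mathrm{KL}\big(\mathcal N(0,I+b^2\hat v_1\hat v_1^\top)\,\|\,\mathcal N(0,I)\big)\le b^2/2.$$

It remains to prove consistency. By rotational equivariance, the error does not depend on $v$.

Let $x\sim P_v$ have direction $\bar x$. Given $\bar x$, its squared length has the law of $\chi_d^2/(1-\theta\langle\bar x,v\rangle^2)$. This law is within $C\sqrt d\,\langle\bar x,v\rangle^2$ of $\chi_d^2$ in total variation. That quantity is of order $\lambda/\sqrt d$ in probability and tends to zero. So it suffices to compare the directions of $x$ and $y_0$.

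Both directions are invariant in law under rotations fixing $v$. Their total variation distance thus equals that between $\phi(x)$ and $\phi(y_0)$, where

$$\phi(y)=\sqrt{d/\lambda}\ \frac{\langle y,v\rangle}{\|y-\langle y,v\rangle v\|}.$$

Conditionally on $(X,g)$,

$$\phi(y_0)=\frac{a_0+a_1\zeta}{(a_2+a_3\zeta+a_4\zeta^2)^{1/2}}.$$

Here $a_1^2=b^2t_1^2/\lambda\to1$ by (B.4), and $a_2\to1$. Also $a_0,a_3,a_4\to0$, because $\lambda\to\infty$ and $b^2/d\to0$. Up to sign, this function of $\zeta$ tends to the identity in $C^1$ on compact intervals. A change of variables and Scheffé's lemma show that $\phi(y_0)$ tends to $\mathcal N(0,1)$ in total variation. The same argument applies to $x=g+\sqrt\lambda\,\zeta v$, which completes the proof. ∎

### B.4 Supporting Lemma and Proof

**Lemma B.1.** *Let $d'>n+2$, and let $\hat v_1,\dots,\hat v_n\in\mathbb R^{d'}$ be orthonormal, with $\Pi_X$ the projection onto their span. Let $v$ have density proportional to $\exp(\frac\theta2\sum_as_a^2t_a^2)$ on the unit sphere, where $t_a=\langle\hat v_a,v\rangle$. Define*

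$$\kappa_a=\frac{d'-n-2}{1-\sum_{a'\ne a}t_{a'}^2}-\theta s_a^2.$$

*Then for every $\mathcal A\subseteq\{1,\dots,n\}$, every $\kappa>0$ and every fixed $y$,*

$$\mathbb E\Big[\mathbf 1\Big\{\min_{a\in\mathcal A}\kappa_a\ge\kappa\Big\}\Big\langle y,\ v-\sum_{a\notin\mathcal A}t_a\hat v_a\Big\rangle^2\Big]\le\frac{\|\Pi_Xy\|^2}\kappa+\frac{\|y\|^2}{d'-n}.$$

*Proof.* The law of $v$ and the indicator are invariant under a sign change of any $t_a$, and under orthogonal maps of $(I-\Pi_X)v$. All cross terms in the square therefore vanish. The component $(I-\Pi_X)v$ contributes at most $\|y\|^2/(d'-n)$.

The vector $t=(t_1,\dots,t_n)$ has density proportional to

$$(1-\|t\|^2)_+^{(d'-n-2)/2}\exp\Big(\frac\theta2\sum_as_a^2t_a^2\Big).$$

Given the other coordinates, the density of $t_a$ is even, and its negative logarithm has second derivative at least $\kappa_a$. The number $\kappa_a$ does not depend on $t_a$. On $\{\kappa_a\ge\kappa\}$, the Brascamp–Lieb variance inequality bounds the conditional mean of $t_a^2$ by $1/\kappa$. Multiplying by $\langle y,\hat v_a\rangle^2$ and summing over $a\in\mathcal A$ gives the first term. ∎
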